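# Communication limits for parameter estimation in the discretely observed stochastic heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary stochastic heat equation on the unit interval is observed on a regular grid of $N+1$ times and $M+1$ interior locations, with diffusivity and volatility unknown in a compact rectangle. Hildebrandt and Trabs estimate both parameters at rate $(M^3\wedge N^{3/2})^{-1/2}$ and show that no single snapshot or sensor identifies them. We study how many bits the snapshots or the sensors must exchange, allowing interaction and public randomness. If the snapshots exchange $B$ bits, the minimax mean squared error for the log-diffusivity is $(1+o(1))/(B\log 2)$, provided that $B\to\infty$ and $B=o(M^3\wedge N^{3/2})$. Sensors obey a different law. For $N\ge M^2$ and $C\log M\le B\le M^2$, the minimax error is of order $1/B$ with two sensors, but of order $(BM)^{-2/3}$ with three. With all sensors and $N\ge M^2$, order $M^3$ bits are necessary and sufficient for the rate $M^{-3/2}$. For smaller budgets, our two bounds for the full sensor array do not match.

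*AMS subject classifications:* Primary 60H15, 62C20; secondary 62M09, 68Q11.

*Keywords:* communication constraints, infill asymptotics, minimax lower bounds, realized quadratic variation, stochastic partial differential equations.

## 1. Introduction

A parabolic stochastic partial differential equation links the fluctuations of a random field in time to those in space. To separate its coefficients, one has to compare the two. The basic example is

$$dX_t(x)=\vartheta\,\partial_x^2X_t(x)\,dt+\sigma\,dW_t(x),\qquad X_t(0)=X_t(1)=0,\tag{1}$$

with space-time white noise $dW$, diffusivity $\vartheta>0$ and volatility $\sigma^2>0$.

Realized variations along one coordinate were studied by Cialenco and Huang [8] and by Bibinger and Trabs [3]. Hildebrandt and Trabs [13] treat a grid that is refined in both coordinates. By their Proposition 2.3, a *snapshot* $X_t(\cdot)$ determines only $\sigma^2/\vartheta$, and a *sensor* $X_\cdot(y)$ determines only $\sigma^2/\sqrt\vartheta$. Using double increments, they estimate both parameters at rate $(M^3\wedge N^{3/2})^{-1/2}$, and they give a lower bound of this order up to a logarithm. Later lower bounds cover local measurements (Altmeyer, Tiepner and Wahl [1]) and noisy observations (Pasemann and Reiß [17]). In all these works the data are pooled.

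The estimator in [13] combines at least of order $M^3\wedge N^{3/2}$ values across snapshots and across sensors, although its output is just a few numbers. We ask how far this exchange can be reduced. The answer makes their non-identifiability result quantitative. With a total budget of $B$ bits, we find the following for the minimax mean squared error of $\log\vartheta$.

1. If the snapshots communicate, the error is $(1+o(1))/(B\log2)$ for $B\to\infty$ with $B=o(M^3\wedge N^{3/2})$. The rate of [13] is attainable if and only if $B\gtrsim M^3\wedge N^{3/2}$.
2. If $N\ge M^2$ and $C\log M\le B\le M^2$, the error is of order $1/B$ for the best two sensors and of order $(BM)^{-2/3}$ for the best three.
3. If $N\ge M^2$ and all sensors take part, the rate of [13] is attainable if and only if $B\gtrsim M^3$.

In particular, three sensors reach a mean squared error $O(M^{-2/3})$ with $O(\log M)$ bits. Two sensors, or all snapshots together, need order $M^{2/3}$ bits for this accuracy.

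The closest earlier work is by Hadar, Liu, Polyanskiy and Shayevitz [12]. They consider two parties who estimate the correlation $\rho$ of i.i.d. pairs, and they prove that the risk is of order $1/B$. Their global constant is exact, while their local bounds differ by the factor $(1+|\rho|)^2$. Rahmani, Yassaee and Aref [18] treat several parties who estimate an entire covariance matrix, in the worst case over that matrix. In model (1), the number of parties grows and their correlations tend to one. Our results show that the $1/B$ law then persists in time but fails in space.

All upper bounds come from one three-party protocol for realized quadratic variations. It combines correlated sampling, due to Braverman and Rao [4] and used here in the Poisson form of Li and Anantharam [15], with the parallelogram identity. The same identity underlies the construction of Behrend [2], on which the three-party protocol of Chandra, Furst and Lipton [6] rests.

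The lower bound in time compares the probability of a product set at three parameter values, as Chakrabarti and Regev [5] do for two nearly independent parties. We prove the required inequality by adapting the fluid-dynamic form of the Schrödinger problem [7, 10, 9] to many time points. In space, we condition on a common component, as in [12], and use reproducing kernel norms, as in [1].

Section 2 introduces the model and Section 3 the three-party protocol. Upper and lower bounds are stated in Sections 4 and 5 and proved in Section 6. Two auxiliary lemmas are in the appendix.

## 2. The solution process and the communication model

We consider the stationary solution of (1),

$$X_t(x)=\sum_{\ell\ge1}u_\ell(t)e_\ell(x),\qquad e_\ell(x)=\sqrt2\sin(\pi\ell x),\qquad\lambda_\ell=\pi^2\vartheta\ell^2.$$

The $u_\ell$ are independent centered Ornstein–Uhlenbeck processes with covariance $\frac{\sigma^2}{2\lambda_\ell}e^{-\lambda_\ell|t-s|}$. The parameter $\eta=(\sigma^2,\vartheta)$ lies in a compact rectangle $H\subset(0,\infty)^2$ with nonempty interior. For fixed $b\in(0,1/2)$, the data are $X_{t_i}(y_k)$ for $0\le i\le N$ and $0\le k\le M$, where

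$$t_i=i\Delta,\quad\Delta=1/N,\qquad y_k=b+k\delta,\quad\delta=(1-2b)/M.$$

Constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $b$ and $H$. Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius or Hilbert–Schmidt norm. Inequalities between symmetric matrices refer to quadratic forms.

Each snapshot is a Brownian bridge multiplied by $\sqrt{\sigma^2/(2\vartheta)}$, see [13, Proposition 2.1]. Replacing $\eta$ by $a\eta$ runs the process at speed $a$ and leaves this law unchanged.

For sensors we use the spectral representation

$$\operatorname{Cov}(X_s(x),X_t(y))=\frac1{2\pi}\int_{\mathbb R} e^{\mathrm i\omega(t-s)}G_\omega(x,y)\,d\omega,\qquad G_\omega(x,y)=\sigma^2\sum_{\ell\ge1}\frac{e_\ell(x)e_\ell(y)}{\omega^2+\lambda_\ell^2}.\tag2$$

Throughout, $q=\sqrt{|\omega|}$. Poisson summation gives $G_\omega(x,y)=\sum_{m\in\mathbb Z}[g_\omega(x-y+2m)-g_\omega(x+y+2m)]$, where

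$$g_\omega(z)=\frac{\sigma^2}{2\pi}\int_{\mathbb R}\frac{e^{\mathrm i\xi z}\,d\xi}{\omega^2+\vartheta^2\xi^4}=\frac{\sigma^2}{\sqrt{8\vartheta}\,q^3}\,\phi\Big(\frac{q|z|}{\sqrt{2\vartheta}}\Big),\qquad\phi(u)=e^{-u}(\cos u+\sin u).\tag3$$

Note that $\phi(u)=1-u^2+O(u^3)$. Put $\tilde G_\omega(x,y)=G_\omega(x,y)-g_\omega(x-y)$. Summing the remaining terms of the series yields

$$|\partial_x^i\partial_y^j\tilde G_\omega(x,y)|\lesssim q^{i+j-4}e^{-cq},\qquad x,y\in[b/2,1-b/2],\quad i+j\le4.\tag4$$

The same bound holds for the first derivatives of $\tilde G_\omega$ in $\eta$.

Now suppose that the data are divided among parties. A *$B$-bit protocol* uses a public random variable, independent of $X$, whose law does not depend on $\eta$. In each of $B$ rounds, one party publishes one bit. The speaker is determined by the public variable and the earlier bits. The new bit may depend on these and on the speaker's own data. The estimator is a function of the public variable and the transcript $\Pi\in\{0,1\}^B$. Computation is unrestricted.

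For a fixed value of the public variable, induction over the rounds shows that each event $\{\Pi=\nu\}$ is a product set, with one factor for each party.

We study the minimax risk

$$\inf_{\text{protocol},\,\hat\vartheta}\ \sup_{\eta\in H}\mathbf E_\eta(\log\hat\vartheta-\log\vartheta)^2.$$

It is denoted by $\mathcal R_{\rm t}(B)$ if the parties are the snapshots $(X_{t_i}(y_k))_k$, and by $\mathcal R_{\rm sp}(B)$ if they are the sensors $(X_{t_i}(y_k))_i$. We write $\mathcal R_2(B)$ and $\mathcal R_3(B)$ if only two or three sensors take part. These are selected in advance, and the infimum includes their positions on the grid.

## 3. Realized quadratic variations from few bits

Suppose that three parties hold vectors $x_-,x_0,x_+\in\mathbb R^n$ and all know a point $\zeta=x_0+s\xi$. Each can then publish the single number $w_j=|x_j-\zeta|^2$, and

$$w_++w_--2w_0=|x_+-x_0|^2+|x_--x_0|^2-2s\langle\xi,x_++x_--2x_0\rangle.\tag5$$

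The next result bounds the cost of agreeing on such a point. It is a Gaussian instance of the constructions in [4, 15].

**Proposition 3.1.** *Let $s,\Lambda,h>0$. Using public randomness, the middle party can generate $\zeta=x_0+s\xi$ with $\xi\sim\mathcal N(0,I_n)$ and publish*

$$\big\lceil(\Lambda+2\sqrt{\Lambda h}+2h)/\log2\big\rceil$$

*bits such that the following holds. If $|x_\pm-x_0|^2\le2s^2\Lambda$, then both other parties recover $\zeta$ with probability at least $1-6e^{-h}$.*

The cost depends on first differences, whereas the error in (5) depends on the second difference. For the snapshot statistics used below, these have the same order. After averaging in time, however, $X$ is nearly linear across three neighbouring sensors, so the second difference is much smaller. This explains the different rates.

## 4. Parameter estimation

For snapshots, we apply (5) to time increments of local spatial averages.

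**Theorem 4.1.** *If $B\to\infty$ and $B=o(M^3\wedge N^{3/2})$, then*

$$\mathcal R_{\rm t}(B)\le\frac{1+o(1)}{B\log2}.$$

*Moreover, $\mathcal R_{\rm t}(B)\lesssim1/B$ whenever $1\le B\le M^3\wedge N^{3/2}$.*

For sensors, we apply (5) to time averages of the double increments of [13].

**Theorem 4.2.** *Let $M\ge2$ and $N\ge M^2$. There is a constant $C$ such that:*

*(i) If $C\log M\le B\le M^2$, then $\mathcal R_2(B)\lesssim B^{-1}$ and $\mathcal R_3(B)\lesssim(BM)^{-2/3}$.*

*(ii) If $\sqrt M\le B\le M^3$, then $\mathcal R_{\rm sp}(B)\lesssim(BM)^{-3/4}$.*

## 5. Lower bounds

Theorem 4.1 is sharp, including its constant.

**Theorem 5.1.** *For all $M,N,B\ge1$,*

$$\mathcal R_{\rm t}(B)\ge\frac1{B\log2+C}.$$

This follows from an inequality that involves neither the dimension nor the number of snapshots.

**Proposition 5.2.** *Let $f_0,\dots,f_N:\mathbb R^{M+1}\to[0,1]$ be measurable and set $p(a)=\mathbf E_{a\eta}\prod_if_i\big((X_{t_i}(y_k))_k\big)$. Then*

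$$p(a)\,p(1/a)\ge p(1)^{a+1/a}\qquad\text{for all }a>0.$$

Theorem 5.1 also limits streaming estimators. Consider an algorithm that reads the snapshots one at a time in $P$ passes, keeps $S$ bits after each snapshot, and computes its estimate from the final state. Publishing the successive states turns it into a protocol.

**Corollary 5.3.** *Every such algorithm has maximal risk at least $1/(P(N+1)S\log2+C)$. In particular, the rate $N^{-3/4}$, which is available for $M\ge\sqrt N$, requires $PS\gtrsim\sqrt N$.*

We turn to sensors.

**Theorem 5.4.** *For all $M\ge2$ and $N,B\ge1$:*

*(i) $\mathcal R_2(B)\gtrsim B^{-1}$ and $\mathcal R_3(B)\gtrsim(BM)^{-2/3}$.*

*(ii) If $B\le M^3$, then $\mathcal R_{\rm sp}(B)\gtrsim(BM^2)^{-3/5}$.*

Part (i) matches Theorem 4.2(i). Part (ii) shows that $M^3\mathcal R_{\rm sp}(B)\to\infty$ whenever $B=o(M^3)$. On the other hand, $\mathcal R_{\rm sp}(M^3)\lesssim M^{-3}$ for $N\ge M^2$ by Theorem 4.2(ii). We do not determine the order of $\mathcal R_{\rm sp}(B)$ for $B=o(M^3)$.

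To prove Theorem 5.4, we split the derivative of the covariance matrix into pieces and bound their contributions to the score. For $Y\sim\mathcal N(0,\Sigma)$ with $\Sigma>0$, a statistic $\Pi$ of $Y$ and a symmetric matrix $R$, define

$$S_R=\tfrac12\big(Y^\top\Sigma^{-1}R\Sigma^{-1}Y-\operatorname{tr}(\Sigma^{-1}R)\big),\qquad\|R\|_\Pi^2=\mathbf E\big(\mathbf E[S_R\mid\Pi]^2\big).$$

Then $\|\cdot\|_\Pi$ is a seminorm. If $\Sigma$ depends on a real parameter, the Fisher information of $\Pi$ is $\|\dot\Sigma\|_\Pi^2$.

**Proposition 5.5.** *Split $Y$ into two blocks. Suppose that $\Pi$ takes at most $2^B$ values and that its level sets are product sets for this splitting. Suppose that the diagonal blocks of $R$ vanish and that $\pm R\le LD$ for a block diagonal matrix $D$ with $0<D\le\Sigma$. Then*

$$\|R\|_\Pi^2\le2L^2B\log2.$$

**Remark 5.6.** All four theorems also hold for $\log\sigma^2$. The protocols estimate both parameters, and the lower bounds use curves on which $\log\sigma^2$ is affine in $\log\vartheta$, with slope $1$ for snapshots and $1/2$ for sensors.

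## 6. Proofs of the main results

### 6.1. Proof for the three-party protocol

*Proof of Proposition 3.1.* Let $m$ be the stated number of bits. The public variable is a Poisson process on $\mathbb R^n\times(0,\infty)$ with Lebesgue intensity, whose points carry independent uniform labels in $\{0,1\}^m$. Let $\varphi_j$ be the density of $\mathcal N(x_j,s^2I_n)$.

The middle party selects the point $(\zeta,u_*)$ that minimizes $u/\varphi_0(z)$ and publishes its label. The map $(z,u)\mapsto(z,u/\varphi_0(z))$ transforms the intensity into $\varphi_0(z)\,dz\,du$. Hence $\zeta$ has density $\varphi_0$, and $u_*/\varphi_0(\zeta)$ is standard exponential.

The variable $\log(\varphi_0/\varphi_\pm)(\zeta)$ has law $\mathcal N(d,2d)$ with $d=|x_\pm-x_0|^2/(2s^2)\le\Lambda$. It exceeds $\Lambda+2\sqrt{\Lambda h}$ with probability at most $e^{-h}$. Also $\mathbf P(u_*/\varphi_0(\zeta)>e^h)\le e^{-h}$. With $\Lambda'=\Lambda+2\sqrt{\Lambda h}+h$, the selected point therefore lies in

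$$\{(z,u):u\le e^{\Lambda'}\varphi_\pm(z)\}$$

with probability at least $1-2e^{-h}$.

The outer party searches this region for the published label. The region contains $e^{\Lambda'}$ points on average, and the selection does not depend on the labels. So another point of the region has that label with probability at most $e^{\Lambda'}2^{-m}\le e^{-h}$. A union bound completes the proof. ∎

### 6.2. Proofs for the estimators

For a centered Gaussian vector $W$ with covariance matrix $Q$, we use

$$\operatorname{Var}|W|^2\le2\|Q\|\operatorname{tr}Q,\qquad\mathbf P\Big(\big||W|^2-\operatorname{tr}Q\big|>2\sqrt{h\|Q\|\operatorname{tr}Q}+2h\|Q\|\Big)\le2e^{-h}.\tag6$$

The second bound follows from [14, Lemma 1].

We take $h=10\log B$ for Theorem 4.1 and $h=10\log M$ for Theorem 4.2. A real number is published by truncating it to $[-e^h,e^h]$ and rounding it to precision $e^{-h}$, which costs $O(h)$ bits. In both constructions, the number of published reals, their absolute means and the normalizing factors are $O(e^{h/5})$. The estimators take values in a fixed compact subset of $(0,\infty)$. Rounding, truncation and decoding errors therefore contribute negligibly, and we omit them from the formulas.

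Different runs of Proposition 3.1 use independent Poisson processes. The resulting vectors $\xi_i$ are thus standard normal and independent of each other and of the data.

*Proof of Theorem 4.1.* All asymptotic statements are uniform on $H$.

*Step 1. Scales.* Choose $\gamma\to\infty$ with $\gamma\le\log B$ and $\gamma^3B^{1/3}\le M\wedge\sqrt N$. Take a multiple $r$ of $\delta$ and a multiple $\tau$ of $\Delta$ such that

$$r\asymp(\gamma B^{1/3})^{-1},\qquad\tau\asymp r^2/\gamma^2.$$

Then $\delta=o(\sqrt\tau)$ and $\sqrt\tau=o(r)$. Put $n=\lfloor(1-2b)/r\rfloor$ and $K=\lfloor1/(2\tau)\rfloor$, so that $n\asymp\gamma B^{1/3}$ and $K\asymp\gamma^4B^{2/3}$.

Form disjoint blocks $J_1,\dots,J_n$ of $r/\delta$ consecutive locations and define

$$Y(t)=\Big(\frac\delta{\sqrt r}\sum_{y\in J_j}X_t(y)\Big)_{j\le n},\qquad D_i=Y(i\tau)-Y((i-1)\tau),\qquad V=\frac1{2Kn\tau}\sum_{i=1}^{2K}|D_i|^2.$$

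*Step 2. Moments of $V$.* Let $p_u(x,y)=\sum_\ell e^{-\pi^2\ell^2u}e_\ell(x)e_\ell(y)$ be the Dirichlet heat kernel. Then

$$\operatorname{Cov}D_i=\sigma^2\int_0^\tau P_{\vartheta u}\,du,\qquad(P_u)_{jj'}=\frac{\delta^2}r\sum_{y\in J_j,\,y'\in J_{j'}}p_u(y,y').$$

The kernel $p_u(x,\cdot)$ is nonnegative and bounded by the density of $\mathcal N(x,2u)$. Hence the row sums of $P_u$ are at most $1+\delta/\sqrt u$, and $\|\operatorname{Cov}D_i\|\lesssim\tau$. By Lemma A.1(i), applied to each mode, the joint covariance matrix of all $D_i$ also has norm $O(\tau)$. So (6) gives

$$\operatorname{Var}V\lesssim(Kn)^{-1}\asymp\gamma^{-5}B^{-1}.$$

Furthermore,

$$\mathbf EV=\frac{\sigma^2}\vartheta\Phi(\vartheta),\qquad\Phi(\vartheta)=\int_0^\vartheta n^{-1}\operatorname{tr}P_{u\tau}\,du.$$

On $[b,1-b]^2$, the kernel $p_u$ differs from the Gaussian density by $O(e^{-c/u})$. Consequently $\delta\sum_{y'\in J_j}p_{\vartheta\tau}(y,y')\to1$ for all $y\in J_j$ at distance at least $\sqrt{\gamma\tau}$ from the ends of $J_j$. These locations form a fraction $1-o(1)$ of the block. Thus $\Phi'\to1$ locally uniformly on $(0,\infty)$. Since $\Phi'(u)\lesssim1+u^{-1/2}$, we also have $\Phi(\vartheta)\to\vartheta$.

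With $\mu=\mathbf E|D_1|^2=n\tau\,\mathbf EV$, the parallelogram identity gives

$$\mathbf E|D_{2i}-D_{2i-1}|^2=n\tau\frac{\sigma^2}\vartheta\big(4\Phi(\vartheta)-\Phi(2\vartheta)\big)=(2+o(1))\mu.\tag7$$

*Step 3. Estimating $\sigma^2/\vartheta$.* Let $U$ be the average of the squares of

$$r^{-1/2}\big(X_{i\tau}(z+r)-2X_{i\tau}(z)+X_{i\tau}(z-r)\big),\qquad1\le i\le2K,\quad z=b+r,\dots,b+(n-1)r.$$

The Brownian bridge covariance gives $\mathbf EU=\sigma^2/\vartheta$. Apply Lemma A.1 with $W_\ell=(u_\ell(i\tau))_i$ and $|a_\ell|^2\lesssim r^{-1}(1\wedge r\ell)^4$. For $m-1<r\ell\le m$, we get $|a_\ell|^2\|\operatorname{Cov}W_\ell\|\lesssim r\gamma^2m^{-2}$. The covariance matrix of the displayed variables therefore has norm $O(\gamma^2)$, and

$$\operatorname{Var}U\lesssim\gamma^{-3}B^{-1}.$$

*Step 4. The protocol.* Each of the $2K$ snapshots publishes its contribution to $U$. The snapshots at times $0$ and $\tau$ also publish $Y(0)$ and $Y(\tau)$. Everyone can then compute

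$$\Lambda=(1-\gamma^{-1})\frac{B\log2}K,\qquad s^2=(1+\gamma^{-1})\frac{|D_1|^2}{2\Lambda}.$$

For each $i\le K$, the snapshots at times $(2i-2)\tau$, $(2i-1)\tau$ and $2i\tau$ apply Proposition 3.1 to their vectors $Y$ and publish the three numbers in (5). The total length is

$$(1-\gamma^{-1})B+O\big(\sqrt{BKh}+Kh+nh\big),$$

which is eventually at most $B$.

By (6), there is an event $\Omega_0$ of probability $1-o(1/B)$ on which $|D_i|^2/\mu=1+O(\sqrt{h/n})=1+o(1/\gamma)$ for all $i$. On $\Omega_0$ the condition of Proposition 3.1 holds, and the parties obtain

$$\hat V=V-\frac s{Kn\tau}\sum_{i=1}^K\langle\xi_i,D_{2i}-D_{2i-1}\rangle.$$

By (7),

$$\mathbf E\big[(\hat V-V)^2\mathbf 1_{\Omega_0}\big]\le(1+o(1))\frac\mu{2\Lambda}\cdot\frac{2K\mu}{(Kn\tau)^2}=(1+o(1))\frac{(\mathbf EV)^2}{B\log2}.\tag8$$

*Step 5. The risk.* Let $\hat\vartheta$ minimize $|\Phi(\vartheta)-\hat V/U|$ over the range of $\vartheta$ in $H$. For $\sigma^2$, project $U\hat\vartheta$ onto its range.

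Each of $|U-\mathbf EU|$ and $|V-\mathbf EV|$ exceeds $1/\gamma$ with probability $o(1/B)$, by Chebyshev's inequality. The same holds for $|\hat V-V|$, because on $\Omega_0$ this difference is conditionally Gaussian with variance $O(1/B)$. Outside these events,

$$|\log\hat\vartheta-\log\vartheta|\le(1+o(1))\Big(\Big|\frac{\hat V}{\mathbf EV}-1\Big|+\Big|\frac U{\mathbf EU}-1\Big|\Big).$$

The first claim follows from (8), since both variances are $o(1/B)$.

The first claim holds along all admissible sequences. Hence there are $c\in(0,1)$ and $B_0$ such that $\mathcal R_{\rm t}(B)\le2/B$ for $B_0\le B\le c(M^3\wedge N^{3/2})$. For the second claim, use only $\lfloor cB\rfloor$ bits if this number is at least $B_0$, and a constant estimator otherwise. ∎

*Proof of Theorem 4.2.* For bounded $M$ a constant estimator suffices, so let $M$ be large. For an integer $v$, put

$$\tau=v\Delta,\qquad r=\sqrt\tau,\qquad\varepsilon=\delta/r,\qquad n=\lfloor1/(2\tau)\rfloor.$$

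We will choose $v$ so that $r$ and $\varepsilon$ are below a small constant. The assumption $N\ge M^2$ gives $1/v\lesssim\varepsilon^2$. The sensor at $y$ computes $Y(y)\in\mathbb R^n$ with entries

$$Y_i(y)=\frac1{v\sqrt r}\sum_{l=0}^{v-1}\big(X_{(2i+1)\tau+l\Delta}(y)-X_{2i\tau+l\Delta}(y)\big),\qquad0\le i<n.$$

Choose $r$-separated points $z_1,\dots,z_K$ among $y_1,\dots,y_{M-1}$. Set $x_{j,0}=Y(z_j)$, $x_{j,\pm}=Y(z_j\pm\delta)$ and

$$U=\frac1{Kn}\sum_j|x_{j,0}|^2,\qquad V=\frac1{2Kn\varepsilon^2}\sum_{j,\pm}|x_{j,\pm}-x_{j,0}|^2.$$

*Step 1. Covariances.* Let $W_\ell\in\mathbb R^n$ result from applying the same filter to $u_\ell$. It is an average of vectors of increments. Also, the rows of the filter have disjoint supports and squared norm $2/(vr)$. The two bounds of Lemma A.1(i) give, for $m-1<r\ell\le m$,

$$\|\operatorname{Cov}W_\ell\|\lesssim\frac1r\min\Big(\tau,\frac1{v\lambda_\ell}+\frac1{\tau\lambda_\ell^2}\Big)\lesssim r\,(m^{-4}+\varepsilon^2m^{-2}).$$

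A spatial difference of order $p$ multiplies $e^{\mathrm i\pi\ell z}$ by a number of modulus $O((1\wedge\varepsilon m)^p)$. By Lemma A.1(ii), the corresponding covariance matrix has norm

$$\lesssim\sum_{m\ge1}(m^{-4}+\varepsilon^2m^{-2})(1\wedge\varepsilon m)^{2p}.$$

For $p=0,1,2$ this yields

$$\begin{gathered}\|\operatorname{Cov}(x_{j,0})_j\|\lesssim1,\qquad\|\operatorname{Cov}(x_{j,\pm}-x_{j,0})_j\|\lesssim\varepsilon^2,\\ \|\operatorname{Cov}(x_{j,+}+x_{j,-}-2x_{j,0})_j\|\lesssim\varepsilon^3.\end{gathered}\tag9$$

In particular, $U$ and $V$ have variances $O(1/(Kn))$.

*Step 2. Means.* The squared gain of the filter at frequency $\omega$ is

$$\frac{4\sin^4(\omega\tau/2)}{rv^2\sin^2(\omega\Delta/2)}\le r^3\omega^2.$$

By (4), the kernel $\tilde G$ contributes $O(r^3)$ to $\mathbf EU$, $\mathbf EV$ and their first derivatives in $\eta$. By (3) and the substitution $u=\omega\tau$, the kernel $g$ contributes, respectively,

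$$\frac{\sigma^2}{\pi\sqrt{8\vartheta}}\int_0^\infty m_v(u)\,du\qquad\text{and}\qquad\frac{\sigma^2}{\pi\sqrt{8\vartheta}}\int_0^\infty\frac2{\varepsilon^2}\Big(1-\phi\Big(\varepsilon\sqrt{\frac u{2\vartheta}}\Big)\Big)m_v(u)\,du,$$

where

$$m_v(u)=\frac{4\sin^4(u/2)}{v^2\sin^2(u/(2v))}\,u^{-3/2}.$$

On $(0,\pi v]$ we have $m_v(u)\lesssim u^{1/2}\wedge u^{-7/2}$. As $\varepsilon\to0$, we have $v\to\infty$ and $m_v(u)\to16\sin^4(u/2)u^{-7/2}$. The first factor of $m_v$ has period $2\pi v$ and a bounded integral over one period. Hence

$$\int_{\pi v}^\infty m_v(u)\,du\lesssim v^{-3/2}\lesssim\varepsilon^3.$$

The factor involving $\phi$ and its $\vartheta$-derivative are $O(u\wedge\varepsilon^{-2})$. They converge to $u/\vartheta$ and $-u/\vartheta^2$, uniformly in $\vartheta$. By dominated convergence, as $r,\varepsilon\to0$,

$$\Psi(\eta):=(\mathbf E_\eta U,\mathbf E_\eta V)\longrightarrow(c_1\sigma^2\vartheta^{-1/2},\,c_2\sigma^2\vartheta^{-3/2})\quad\text{in }C^1(H),$$

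with $c_1,c_2>0$. The limit has a Lipschitz inverse on its image, and $H$ is convex. Therefore $|\Psi(\eta)-\Psi(\eta')|\gtrsim|\eta-\eta'|$ once $r$ and $\varepsilon$ are small enough.

*Step 3. The protocol.* Each triple applies Proposition 3.1 with $s^2=\varepsilon$ and $\Lambda=C\varepsilon(n+h)$. By (6) and (9), its condition fails with probability $O(e^{-h})$. The triple then publishes the three numbers in (5) and $|x_{j,0}|^2$. By (9), the resulting approximation $\hat V$ satisfies

$$\mathbf E(\hat V-V)^2\lesssim\frac{\varepsilon\cdot Kn\varepsilon^3}{(Kn\varepsilon^2)^2}=\frac1{Kn}.$$

Let $\hat\eta$ minimize $|\Psi(\eta)-(U,\hat V)|$ over $H$. By Step 2,

$$\mathbf E|\hat\eta-\eta|^2\lesssim r^2/K,\qquad\text{using }O\big(K(\delta r^{-3}+\log M)\big)\text{ bits}.$$

*Step 4. Choice of scales.* Let $C_0$ be a large constant. Up to a factor two, the following values of $r$ can be realized by an integer $v$.

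- For three sensors, take $K=1$ and $r=C_0(BM)^{-1/3}$.
- For all sensors, take $K\asymp1/r$ and $r=C_0(BM)^{-1/4}$. Here $K\log M\lesssim B^{3/4}\log B$, because $B\ge\sqrt M$.
- For two sensors, take $K=1$ and $r=C_0B^{-1/2}$. Replace $x_{1,-}$ by $x_{1,0}$, which halves $c_2$, and use $s=\varepsilon$ and $\Lambda=C(n+h)$. The second bound in (9) gives $\mathbf E(\hat V-V)^2\lesssim1/n$, at a cost of $O(n+\log M)$ bits.

In each case $\varepsilon\lesssim1/C_0$ and $r\to0$ as $M\to\infty$. The budget is respected, and $r^2/K$ has the stated order. ∎

### 6.3. Proofs of the lower bounds

We first prove the two propositions.

*Proof of Proposition 5.2. Step 1. Reduction.* The law of a snapshot does not depend on $a$. By approximation in $L^1$ of this law, we may assume that the $f_i$ are smooth, have bounded derivatives and are bounded away from zero. By truncating the Fourier series and using dominated convergence, we may regard them as such functions of $Z=(u_1,\dots,u_m)$.

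Under $a\eta$, the process $Z$ is reversible with a Gaussian invariant law $\mu$ that does not depend on $a$. Its generator is $aL$, where $L=\sum_\ell(\frac{\sigma^2}2\partial_\ell^2-\lambda_\ell z_\ell\partial_\ell)$. With $\Gamma(f,g)=\frac{\sigma^2}2\nabla f\cdot\nabla g$ and $\Gamma(g)=\Gamma(g,g)$, we have

$$\int fLg\,d\mu=-\int\Gamma(f,g)\,d\mu,\qquad e^{-g}Le^g=Lg+\Gamma(g).$$

The Ornstein–Uhlenbeck semigroup preserves the regularity assumed of the $f_i$, which justifies the calculations below.

*Step 2. A differential inequality.* For $t\in[0,1]$, define

$$\alpha_t(z)=\mathbf E_\eta\Big[\prod_{t_i\le t}f_i(Z_{t_i})\,\Big|\,Z_t=z\Big],\qquad\beta^a_t(z)=\mathbf E_{a\eta}\Big[\prod_{t_i>t}f_i(Z_{t_i})\,\Big|\,Z_t=z\Big].$$

Then $\rho_t=\alpha_t\beta_t^1/p(1)$ is a probability density with respect to $\mu$, and it is continuous in $t$. Put

$$v=\log(\beta^1/\alpha),\qquad w=\log\rho,\qquad g=\log\beta^a.$$

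Between sampling times, $\partial_t\beta^a=-aL\beta^a$, and $\partial_t\alpha=L\alpha$ by reversibility. Integration by parts gives

$$\int\varphi\,\partial_t\rho\,d\mu=\int\Gamma(\varphi,v)\rho\,d\mu,\qquad\int(L\varphi)\rho\,d\mu=-\int\Gamma(\varphi,w)\rho\,d\mu.\tag{10}$$

Since $\partial_tg=-a(Lg+\Gamma(g))$, completing the square yields

$$\frac d{dt}\int g\rho\,d\mu=\int\big(\Gamma(g,v+aw)-a\Gamma(g)\big)\rho\,d\mu\le\frac1{4a}\int\Gamma(v+aw)\rho\,d\mu.\tag{11}$$

Equality holds for $a=1$, because then $\nabla(v+w)=2\nabla g$.

*Step 3. Integration.* We have $g_1=0$ and $g_{t_i-}=g_{t_i}+\log f_i$ for $i\ge1$. By Jensen's inequality,

$$\log p(a)=\log\int f_0e^{g_0}\,d\mu\ge\int(\log f_0+g_0-w_0)\rho_0\,d\mu,$$

again with equality for $a=1$. Moreover, (10) shows that $\int\Gamma(v,w)\rho\,d\mu=\frac d{dt}\int w\rho\,d\mu$. Integrating (11) therefore gives

$$-\log p(a)\le A_0+a^{-1}A_1+aA_2,\qquad\text{with equality for }a=1,$$

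where

$$A_0=-\sum_i\int\rho_{t_i}\log f_i\,d\mu+\frac12\int(\rho_0\log\rho_0+\rho_1\log\rho_1)\,d\mu,$$

$$A_1=\frac14\int_0^1\!\!\int\Gamma(v)\rho\,d\mu\,dt,\qquad A_2=\frac14\int_0^1\!\!\int\Gamma(w)\rho\,d\mu\,dt.$$

These three numbers are nonnegative and do not depend on $a$. Since $a+1/a\ge2$,

$$-\log p(a)-\log p(1/a)\le(a+1/a)(A_0+A_1+A_2)=-(a+1/a)\log p(1).\qquad∎$$

*Proof of Proposition 5.5.* By homogeneity, let $L=1$. Write $Y=Z+D^{1/2}(\xi,\xi')$, where $Z\sim\mathcal N(0,\Sigma-D)$ and the standard normal blocks $\xi,\xi'$ are independent. Let $K$ be the upper right block of $D^{-1/2}RD^{-1/2}$, so that $\|K\|\le1$.

Given $Y$, the vector $(\xi,\xi')$ has mean $D^{1/2}\Sigma^{-1}Y$ and covariance $I-D^{1/2}\Sigma^{-1}D^{1/2}$. Hence $S_R=\mathbf E[\xi^\top K\xi'\mid Y]$.

Given $(Z,\Pi)$, the law of $(\xi,\xi')$ is a standard normal law conditioned on a product set. The two blocks are therefore conditionally independent. Denote their conditional means by $m,m'$ and their conditional covariances by $Q,Q'$. Jensen's inequality gives

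$$\|R\|_\Pi^2\le\mathbf E(m^\top Km')^2.$$

By unconditional independence, $\mathbf E\operatorname{tr}[K^\top(\xi\xi^\top-I)K(\xi'\xi'^\top-I)]=0$. Conditioning on $(Z,\Pi)$ turns this into

$$\mathbf E\operatorname{tr}\big[K^\top(mm^\top+Q-I)K(m'm'^\top+Q'-I)\big]=0.$$

We expand and use $Q,Q'\ge0$ to obtain

$$\mathbf E(m^\top Km')^2\le\mathbf E\big(|m|^2+|m'|^2-\operatorname{tr}[K^\top(Q-I)K(Q'-I)]\big).$$

Let $\kappa(x)=x-1-\log x\ge0$. For $x,y>0$,

$$\kappa(x)+\kappa(y)+(x-1)(y-1)=\kappa(xy)\ge0.$$

Express $K$ in eigenbases of $Q$ and $Q'$. The row and column sums of $(K_{ij}^2)$ are at most one, so

$$\|R\|_\Pi^2\le\mathbf E\big(|m|^2+\operatorname{tr}\kappa(Q)+|m'|^2+\operatorname{tr}\kappa(Q')\big).$$

Normal laws maximize entropy for a given covariance. The last integrand is thus at most twice the Kullback–Leibler divergence of the conditional law of $(\xi,\xi')$ from $\mathcal N(0,I)$. On $\{\Pi=\nu\}$, this divergence equals $-\log\mathbf P(\Pi=\nu\mid Z)$. Its mean is the conditional entropy of $\Pi$ given $Z$, which is at most $B\log2$. ∎

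For both theorems, we restrict $\eta$ to a fixed curve in $H$, parametrized by $\theta=\log\vartheta$ in an interval of length $l$. Fix the value of the public variable. The data are nondegenerate Gaussian, so each $p_\nu(\theta)=\mathbf P_\theta(\Pi=\nu)$ is smooth, and either positive or identically zero.

Let $I(\theta)$ be the Fisher information of $\Pi$. The van Trees inequality [11] with the $\cos^2$ prior bounds the Bayes risk of every estimator from below by

$$\big(\sup_\theta I(\theta)+4\pi^2/l^2\big)^{-1}.\tag{12}$$

Bayes risks can be averaged over the public variable. It thus suffices to bound $I$ uniformly over deterministic protocols.

*Proof of Theorem 5.1.* Keep $\sigma^2/\vartheta$ fixed. Proposition 5.2, applied to the product set $\{\Pi=\nu\}$, gives

$$\log p_\nu(\theta+u)+\log p_\nu(\theta-u)\ge2\cosh(u)\log p_\nu(\theta).$$

Letting $u\to0$ yields $(\log p_\nu)''\ge\log p_\nu$. Consequently,

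$$I=-\sum_\nu p_\nu(\log p_\nu)''\le-\sum_\nu p_\nu\log p_\nu\le B\log2,$$

and (12) proves the claim. ∎

*Proof of Theorem 5.4.* Keep $\sigma^2/\sqrt\vartheta$ fixed and let a dot denote $\partial_\theta$. By (3),

$$\dot g_\omega(z)=-\tfrac12zg_\omega'(z)=q^{-3}\psi(q|z|).\tag{13}$$

Here $\psi$ is smooth on $[0,\infty)$ and satisfies $\psi(0)=\psi'(0)=0$. It decays exponentially together with its derivatives, uniformly in $\theta$.

Let $J$ be the set of participating locations, and let $F_\omega$ be the restriction of $G_\omega$ to $J\times J$. For an even, integrable family $R=(R_\omega)$ of real symmetric $J\times J$ matrices, let $\mathcal T(R)$ be the matrix with entries

$$\frac1{2\pi}\int e^{\mathrm i\omega(t_i-t_j)}R_\omega(y,y')\,d\omega.$$

The data have covariance $\Sigma=\mathcal T(F)$. We write $\|R\|_\Pi$ for $\|\mathcal T(R)\|_\Pi$, so that $I=\|\dot F\|_\Pi^2$.

By (2), $G_\omega$ is the reproducing kernel of the Sobolev space $\mathcal H_\omega=H^2(0,1)\cap H_0^1(0,1)$ with norm

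$$\|f\|_\omega^2=\sigma^{-2}\int_0^1\big(\omega^2f^2+\vartheta^2(f'')^2\big)\asymp\|\mathcal Lf\|_{L^2}^2,\qquad\mathcal L=q^2-\partial^2.$$

A kernel $k\in\mathcal H_\omega\otimes\mathcal H_\omega$ defines an operator on $\mathcal H_\omega$. Its norms $\|k\|$ and $\|k\|_F$ are comparable to those of the integral operator on $L^2$ with kernel $\mathcal L_x\mathcal L_yk$. Lemma A.2 bounds $\|\cdot\|_\Pi$ in terms of these norms.

We fix two smooth cutoffs. The function $w$ equals one on $[b,1-b]$ and has support in $(b/2,1-b/2)$. The even function $\chi$ equals one on $[-1/2,1/2]$ and has support in $(-1,1)$.

*Step 1. Low frequencies and the boundary.* Differentiating (2) gives $\pm\dot F_\omega\le\frac32F_\omega$. By (4), the kernel $w(x)w(y)\partial_\theta\tilde G_\omega(x,y)$ has Hilbert–Schmidt norm $O(e^{-cq})$ for $q\ge1$. Lemma A.2(i) thus gives, for every $0<r\le1$,

$$\sqrt I\lesssim\sqrt{|J|}/r+\big\|\mathbf 1_{\{q>1/r\}}\dot g_\omega(y-y')\big\|_\Pi.\tag{14}$$

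*Step 2. Two sensors.* Let $J=\{z_1,z_2\}$ and $d=|z_1-z_2|$. For $q>1$, set

$$f_1(x)=\frac{x-z_2}{z_1-z_2}\,\chi\Big(\frac{q(x-z_1)}b\Big),$$

and define $f_2$ symmetrically. Then $\|f_j\|_\omega^2\lesssim q^3(1+(qd)^{-1})^2$. By (13), the kernel $k_\omega=\dot g_\omega(d)\,f_1\otimes f_2$ has operator norm $O(1)$. Lemma A.2(ii) with $A=\{z_1\}$ and (14) with $r=1$ give $I\lesssim B$.

*Step 3. Three sensors.* Let $J=\{z_-,z_0,z_+\}$ with $z_-<z_0<z_+$. Since $g_\omega'$ is odd, (13) can be written as

$$\dot g_\omega(y-y')=-\tfrac12(y-z_0)g_\omega'(y-y')-\tfrac12(y'-z_0)g_\omega'(y'-y).$$

On $J\times J$, this equals $\sum_\pm[k^\pm_\omega(y,y')+k^\pm_\omega(y',y)]$ with $k_\omega^\pm=f_\pm\otimes\tilde f_\pm$. Here, with $d=|z_\pm-z_0|$,

$$f_\pm(x)=-\tfrac12(z_\pm-z_0)\,\chi\Big(\frac{x-z_\pm}{bd}\Big),\qquad\tilde f_\pm(x)=w(x)\,g_\omega'(z_\pm-x)\Big(1-\mathbf 1_{\{qd>1\}}\chi\Big(\frac{x-z_\pm}{bd}\Big)\Big).$$

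The function $f_\pm$ vanishes on $J\setminus\{z_\pm\}$, and $\tilde f_\pm(z_\pm)=0$.

By (3), $g_\omega'\in H^2(\mathbb R)$ and $|g_\omega^{(j)}(z)|\lesssim q^{j-3}e^{-cq|z|}$ for $j\le3$. For $q\ge1$ it follows that

$$\|f_\pm\|_\omega^2\lesssim d^{-1}\big(1+(qd)^4\big),\qquad\|\tilde f_\pm\|_\omega^2\lesssim q^{-1}e^{-cqd}.$$

Hence $\|k^\pm_\omega\|^2\lesssim(qd)^{-1}\le r/\delta$ for $q>1/r$. Lemma A.2(ii) with $A=\{z_\pm\}$ and (14) give

$$I\lesssim r^{-2}+Br/\delta.$$

The choice $r=(BM)^{-1/3}$ yields $I\lesssim(BM)^{2/3}$. Together with Step 2 and (12), this proves (i).

*Step 4. All sensors: the smooth part.* From now on, let $r=(BM^2)^{-1/5}\in[\delta,1]$. For $q>1$, decompose $\dot g_\omega=g^{\rm near}+g^{\rm far}$ with

$$g^{\rm near}(z)=\chi(z/r)\Big(\dot g_\omega(z)-\mathbf 1_{\{q\le1/r\}}\frac{\psi''(0)z^2}{2q}\Big).$$

The function $g^{\rm far}$ is smooth on $\mathbb R$. If $q\le1/r$, Taylor's formula shows that the $j$-th derivative of the bracket is $O(|z|^{3-j})$ for $0<|z|\le r$ and $j\le4$. With $z=x-y$, the kernel $k_\omega(x,y)=w(x)w(y)g^{\rm far}(z)$ therefore satisfies

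$$|\mathcal L_x\mathcal L_yk_\omega|\lesssim\begin{cases}qe^{-cq|z|}+r^{-1}\mathbf 1_{\{|z|\le r\}},&q\le1/r,\\ qe^{-cq|z|}\mathbf 1_{\{|z|\ge r/2\}},&q>1/r.\end{cases}$$

So $\|k_\omega\|_F^2$ is $O(1/r)$ in the first case and $O(qe^{-cqr})$ in the second. Integrating in $\omega$, Lemma A.2(i) gives

$$\|\mathbf 1_{\{q>1\}}g^{\rm far}(y-y')\|_\Pi^2\lesssim r^{-3}.\tag{15}$$

*Step 5. All sensors: the part near the diagonal.* In both frequency ranges,

$$|\partial_z^jg^{\rm near}(z)|\lesssim r|z|^{2-j}e^{-cq|z|},\qquad z\ne0,\quad j\le4.$$

For $d=\delta,2\delta,4\delta,\dots$, put $g^d(z)=(\chi(z/(2d))-\chi(z/d))\,g^{\rm near}(z)$. This function is supported in $d/2\le|z|\le2d$, and it vanishes if $d\ge2r$. Since $g^{\rm near}(0)=0$, we have $g^{\rm near}=\sum_dg^d$ on $\delta\mathbb Z$.

Choose a smooth function $\varphi$ with support in $(-1,1)$ and $\sum_{m\in\mathbb Z}\varphi(\cdot-m)=1$. For $a\in\mathbb Z/20\mathbb Z$, let

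$$w_a(x)=w(x)\sum_{m\equiv a}\varphi(8x/d-m),\qquad k^{aa'}(x,y)=w_a(x)\,g^d(x-y)\,w_{a'}(y).$$

On $J\times J$, the kernels $k^{aa'}$ sum to $g^d(y-y')$. Only indices with $3\le|m-m'|\le17$ contribute. Hence $k^{aa'}=0$ if $a-a'\in\{0,\pm1\}$, and $w_aw_{a'}=0$ otherwise. Lemma A.2(ii) thus applies to each remaining sum $k^{aa'}+k^{a'a}$, with $A=\{y\in J:w_a(y)\ne0\}$.

We have

$$|\mathcal L_x\mathcal L_yk^{aa'}|\lesssim(q+d^{-1})^4\,rd^2e^{-cqd}\,\mathbf 1_{\{|x-y|\le2d\}}\lesssim rd^{-2}\,\mathbf 1_{\{|x-y|\le2d\}}.$$

Schur's test gives $\|k^{aa'}\|\lesssim r/d$. Summing over $a,a'$ and $d$, we obtain

$$\|\mathbf 1_{\{q>1\}}g^{\rm near}(y-y')\|_\Pi\lesssim\sqrt B\,r/\delta.\tag{16}$$

Finally, use (14) with cutoff $q>1$, together with (15) and (16). This gives

$$I\lesssim M+r^{-3}+BM^2r^2\lesssim(BM^2)^{3/5},$$

and (ii) follows from (12). ∎

## Appendix A. Auxiliary results

### A.1. Covariance bounds

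**Lemma A.1.** *(i) For $\tau>0$, the covariance matrix of $(u_\ell(i\tau))_i$ has norm at most $\frac{\sigma^2}{2\lambda_\ell}\big(1+\frac2{\lambda_\ell\tau}\big)$. The covariance matrix of the increments of this sequence is at most twice its diagonal part, whose entries equal $\sigma^2\int_0^\tau e^{-\lambda_\ell u}du$.*

*(ii) Let $z_1,\dots,z_K\in[0,1]$ be $r$-separated with $r\le1$. Let $W_\ell$ be independent centered Gaussian vectors of the same dimension, and let $a_\ell\in\mathbb C$. Then*

$$\Big\|\operatorname{Cov}\Big(\sum_\ell W_\ell\operatorname{Im}(a_\ell e^{\mathrm i\pi\ell z_j})\Big)_{j\le K}\Big\|\lesssim\frac1r\sum_{m\ge1}\ \max_{m-1<r\ell\le m}|a_\ell|^2\|\operatorname{Cov}W_\ell\|.$$

*Proof.* Both bounds in (i) are bounds on absolute row sums. The first uses $\coth(x/2)\le1+2/x$. For the second, the autocovariances of the increments are nonpositive at nonzero lags, by convexity of the exponential function, and they sum to zero over $\mathbb Z$.

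In (ii), the linear form with real coefficient vectors $c_j$ has variance at most

$$\sum_\ell|a_\ell|^2\|\operatorname{Cov}W_\ell\|\,\Big|\sum_jc_je^{\mathrm i\pi\ell z_j}\Big|^2.$$

By the large sieve inequality [16], the sum of the last factor over $L$ consecutive integers is at most $(L+2/r)\sum_j|c_j|^2$. Apply this to each range $m-1<r\ell\le m$. ∎

### A.2. Auxiliary result for the lower bounds

We use the notation from the proof of Theorem 5.4.

**Lemma A.2.** *Let $\Pi$ be the transcript of a deterministic $B$-bit protocol among the sensors in $J$.*

*(i) We have $\|R\|_\Pi^2\lesssim\int\|F_\omega^{-1/2}R_\omega F_\omega^{-1/2}\|_F^2\,d\omega$. If $R_\omega$ is the restriction of $k_\omega\in\mathcal H_\omega\otimes\mathcal H_\omega$, the integrand is at most $\|k_\omega\|_F^2$.*

*(ii) Let $A\subset J$ and $R_\omega(y,y')=k_\omega(y,y')+k_\omega(y',y)$ with $k_\omega\in\mathcal H_\omega\otimes\mathcal H_\omega$. Suppose that $k_\omega(y,\cdot)=0$ for $y\in J\setminus A$ and $k_\omega(\cdot,y)=0$ for $y\in A$. Then $\|R\|_\Pi^2\lesssim B\sup_\omega\|k_\omega\|^2$.*

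*Proof.* Let $\mathcal E:\mathcal H_\omega\to\mathbb R^J$ be the restriction map. It is onto, and $F_\omega=\mathcal E\mathcal E^*>0$. For $c=(c_i)_{i\le N}$ with $c_i\in\mathbb C^J$, put $\hat c(\omega)=\sum_ic_ie^{\mathrm i\omega t_i}$. Then

$$c^*\mathcal T(R)c=\frac1{2\pi}\int\hat c(\omega)^*R_\omega\hat c(\omega)\,d\omega.$$

In particular, $\mathcal T$ preserves order and strict positivity.

(i) Choose a Schwartz function $\varphi$ whose Fourier transform equals one on $[-1,1]$, so that $\hat c=\varphi*\hat c$. Since $\lambda_\ell\gtrsim1$, formula (2) gives $F_\omega\le C(1+|\omega-\omega'|)^2F_{\omega'}$. By the Cauchy–Schwarz inequality,

$$|F_\omega^{1/2}\hat c(\omega)|\lesssim\int|\varphi(\omega-\omega')|\,(1+|\omega-\omega'|)\,|F_{\omega'}^{1/2}\hat c(\omega')|\,d\omega'\lesssim|\Sigma^{1/2}c|.$$

Thus the matrices $V_\omega:\Sigma^{1/2}c\mapsto F_\omega^{1/2}\hat c(\omega)$ have bounded norms. Together they define an isometry $V$ into $L^2(d\omega/2\pi;\mathbb C^J)$. Let $K$ denote multiplication by $K_\omega=F_\omega^{-1/2}R_\omega F_\omega^{-1/2}$. Then

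$$2\|R\|_\Pi^2\le\|\Sigma^{-1/2}\mathcal T(R)\Sigma^{-1/2}\|_F^2=\|V^*KV\|_F^2\le\frac1{2\pi}\int\|K_\omega V_\omega\|_F^2\,d\omega\lesssim\int\|K_\omega\|_F^2\,d\omega.$$

The second assertion holds because $R_\omega=\mathcal Ek_\omega\mathcal E^*$ and $\|F_\omega^{-1/2}\mathcal E\|=1$.

(ii) Let $P$ and $P'$ be the orthogonal projections in $\mathcal H_\omega$ onto the functions vanishing on $J\setminus A$ and on $A$, respectively. Then $k_\omega=Pk_\omega P'$. The matrix $D_\omega=\frac12\mathcal E(P+P')\mathcal E^*$ is block diagonal for the splitting $(A,J\setminus A)$, and $0<D_\omega\le F_\omega$. For $u\in\mathbb R^J$,

$$|u^\top R_\omega u|\le2\|k_\omega\|\,\|P\mathcal E^*u\|_\omega\|P'\mathcal E^*u\|_\omega\le2\|k_\omega\|\,u^\top D_\omega u.$$

The diagonal blocks of $R_\omega$ vanish. So Proposition 5.5 applies to $\mathcal T(R)$, with $D=\mathcal T((D_\omega))$ and $L=2\sup_\omega\|k_\omega\|$. ∎
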